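# The Intrinsic Dimension of Log-Density Gradients in Non-Gaussian Component Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Least-squares non-Gaussian component analysis applies PCA to the vectors $\nu(y)=\nabla\log p(y)+y$, which span the $d_s$-dimensional non-Gaussian subspace. We ask whether they fill this subspace or can lie on a curved set of smaller dimension $r$. For general smooth densities, $r\le3$ is compatible with every $d_s$. We prove that any amount of Gaussian noise forces
$$d_s\le r+\lfloor r^2/8\rfloor .$$
The inequality extends to every everywhere-finite cumulant generating function minus a quadratic, and in that class it is attained for every $r$. For whitened noisy data we construct examples with $r<4\sqrt{d_s}$, so the smallest possible $r$ has order exactly $\sqrt{d_s}$. We also prove that two derivatives of $\nu$ at almost any single point span the whole subspace. Consequently, two moment matrices computed under one Gaussian kernel, of arbitrary bandwidth, recover the true subspace at the rate $n^{-1/2}$ for every distribution with finite fourth moments.

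## 1 Introduction

High-dimensional data can often be simplified by discarding the directions that carry only Gaussian noise. Non-Gaussian component analysis (NGCA) seeks the subspace that remains, without modelling the signal inside it (Blanchard et al., 2006).

Sasaki, Niu and Sugiyama (2016) approached this problem through log-density gradients. For a whitened density $p$, every value of $\nu(y)=\nabla\log p(y)+y$ lies in the target subspace. Their algorithm, least-squares NGCA (LSNGCA), estimates these vectors and applies PCA to them.

PCA sees only the linear span of a set of vectors, and the set itself may be much thinner. It is therefore natural to ask: *how small can the intrinsic dimension of the gradients be, compared with the dimension of their span?* The answer limits what could be gained by replacing PCA with nonlinear dimension reduction. It also tells us how much of the subspace is visible from one location.

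In this paper, we show that the answer depends on the presence of noise. Without noise, a three-dimensional set of gradients can wind through arbitrarily many dimensions. With Gaussian noise of any positive variance, the set can still be curved, but its dimension is at least $\sqrt{8d_s+16}-4$. Its tangent space and curvature at almost any one point then determine its entire span. This yields an estimator that uses a single kernel and has no approximation error.

The main difficulty is that $\log p(y)+|y|^2/2$ is not convex, so the classical splitting results for degenerate Hessians do not apply. We use instead that a noisy density extends to an entire function and that its logarithmic Hessian is a shifted covariance matrix. These two facts reduce the question to one about spaces of nilpotent matrices.

Section 2 states the problem and reviews earlier work. Section 3 describes the estimator, Section 4 gives the main results, and Section 5 shows how sharp they are. Section 6 concludes, and the longer proofs follow in the appendices.

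## 2 Review of Existing Results

### 2.1 Problem Setting

Let $x\in\mathbb R^d$ have nonsingular covariance $\Sigma$, and let $y=\Sigma^{-1/2}(x-\mathbb Ex)$ be its whitened version. Let $\mathcal I$ be the smallest subspace such that the projection of $y$ on $\mathcal I^\perp$ is standard Gaussian and independent of the projection on $\mathcal I$. It exists because $\mathcal I^\perp$ is the space of directions along which
$$\omega\mapsto e^{|\omega|^2/2}\,\mathbb E e^{i\omega\cdot y}\tag{1}$$
is translation invariant. The *non-Gaussian index space* is $\mathcal L=\Sigma^{-1/2}\mathcal I$, and $d_s=\dim\mathcal I$.

We call a distribution *noisy* if it is the convolution of a probability measure with $N(0,\tau I)$ for some $\tau>0$. In the usual NGCA model, a signal plus independent Gaussian noise, this holds whenever the noise covariance is nonsingular. Whitening preserves it.

Write $\phi$ for the standard Gaussian density. If $y$ has a smooth positive density $p$, put
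$$\nu=\nabla\log(p/\phi),\qquad r=\max_{c\in\mathbb R^d}\operatorname{rank}\nabla\nu(c).$$
We call $r$ the *intrinsic dimension* of the gradients, since near a point of maximal rank the values of $\nu$ form an $r$-dimensional manifold. As $\nu$ takes values in $\mathcal I$, we have $r\le d_s$. Our problem is to find a converse.

### 2.2 Methods Based on Gradients and Reweighted Moments

LSNGCA estimates the range of $\mathbb E[\nu\nu^\top]$. Up to a shift by the identity, this is the information matrix of Hui and Lindsay (2010), for which Hofmeyr (2026) gives a nearest-neighbour estimator. The rate $n^{-1/2}$ of Sasaki et al. (2016) concerns the population subspace defined by their fixed basis functions. As Shiino et al. (2016) point out, this leaves an approximation error.

A second family of methods uses moments of reweighted data. Yeredor (2000) and Goyal, Vempala and Xiao (2014) use Hessians of the log-characteristic function for independent component analysis, and Kawanabe and Theis (2006) adapt this idea to NGCA. Tan and Vershynin (2018) prove, with polynomial sample complexity, that two reweighted matrices reveal at least one direction of $\mathcal I$. The unweighted fourth-moment matrix of Cardoso (1989) reveals all of $\mathcal I$ under a kurtosis condition (Nordhausen et al., 2017). Goyal and Shetty (2019) recover $\mathcal I$ iteratively under a moment condition on every signal direction.

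If many locations are allowed, identification is elementary, since suitable $d_s$ values of $\nu$ span $\mathcal I$. Our question concerns one location and a number of derivatives that does not grow with $d_s$.

### 2.3 Functions with Degenerate Hessians

Hesse claimed that a homogeneous polynomial with identically singular Hessian depends on fewer linear variables. Gordan and Noether (1876) showed that this is true in at most four variables and false beyond. See de Bondt and van den Essen (2004) for general polynomials.

For smooth functions on $\mathbb R^d$, the corresponding statement holds when the Hessian has rank at most one (Hartman and Nirenberg, 1959) or when the function is convex (Sacksteder, 1960). It fails in general from rank two onward. Convexity is not available here, because $\mathbb E[\nabla\nu]=-\mathbb E[\nu\nu^\top]$ for whitened noisy data. To our knowledge, no bound on $d_s$ in terms of $r$ was known for noisy densities with $r\ge2$.

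## 3 Single-Kernel Non-Gaussian Component Analysis

Let $y$ be any whitened vector. It need not be noisy or have a density. Fix a bandwidth $\sigma>0$ and a centre $c$, and let $\mathbb E_c$ denote expectation after reweighting by $\exp(-|y-c|^2/2\sigma^2)$ and normalizing. With $\bar y=y-\mathbb E_cy$, define
$$S=\mathbb E_c[\bar y\bar y^\top],\qquad Q=\mathbb E_c[|\bar y|^2\bar y\bar y^\top]-\operatorname{tr}(S)S-2S^2,$$
$$\Gamma_c=\Big(S-\frac{\sigma^2}{1+\sigma^2}I\Big)^2+Q^2 .\tag{2}$$

These matrices are derivatives of a log-density gradient. Let $p_\sigma$ be the density of $y$ plus independent $N(0,\sigma^2I)$ noise, and put
$$u_\sigma(c)=\log p_\sigma(c)+\frac{|c|^2}{2(1+\sigma^2)}.$$
Up to a quadratic, $u_\sigma(c)$ is the logarithm of a Laplace transform evaluated at $c/\sigma^2$. Its derivatives are therefore given by cumulants under $\mathbb E_c$:
$$\nabla^2u_\sigma(c)=\sigma^{-4}\Big(S-\frac{\sigma^2}{1+\sigma^2}I\Big),\qquad \Delta\nabla^2u_\sigma(c)=\sigma^{-8}Q.\tag{3}$$
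This suggests the following algorithm, which takes $O(nd^2+d^3)$ operations.

> **Input:** Samples $x_1,\dots,x_n$ and a bandwidth $\sigma>0$.
>
> **Step 1.** Standardize the samples with their empirical mean and covariance $\widehat\Sigma$.
>
> **Step 2.** Draw one centre $c$ from any density on $\mathbb R^d$, independently of the samples.
>
> **Step 3.** Compute $\widehat\Gamma_c$ from (2), using the empirical distribution.
>
> **Step 4.** Let $\widehat{\mathcal I}$ be the span of its eigenvectors with eigenvalue above $n^{-1/4}$. If $d_s$ is known, take the $d_s$ leading ones instead.
>
> **Output:** $\widehat{\mathcal L}=\widehat\Sigma^{-1/2}\widehat{\mathcal I}$.

The inclusion $\operatorname{Range}(\Gamma_c)\subset\mathcal I$ is immediate. We show next that no direction is missed.

## 4 Theoretical Analysis

Let $\mu$ be a nonzero positive measure on $\mathbb R^d$ whose Laplace transform $M(x)=\int e^{x\cdot s}\,d\mu(s)$ is finite everywhere. For a symmetric matrix $A$, define
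$$u(x)=\log M(x)-\tfrac12x^\top Ax.\tag{4}$$
For such a function we write
$$\nu=\nabla u,\qquad H=\nabla^2u,\qquad r=\max_x\operatorname{rank}H(x),$$
and let $\mathcal V$ be the span of all differences $\nu(x)-\nu(x')$. Equivalently, $\mathcal V^\perp=\bigcap_x\ker H(x)$.

**Theorem 1.** *Let $u$ have the form (4).*

1. *For every $x$ outside the zero set of a nonzero real-analytic function,*
$$\mathcal V=\operatorname{span}\{\partial_i\nu(x),\ \partial_i\partial_j\nu(x):i,j\le d\}=\operatorname{Range}H(x)+\operatorname{Range}\Delta H(x).$$
2. *We have $\dim\mathcal V\le r+\lfloor r^2/8\rfloor$.*

**Corollary 2.** *Every whitened noisy distribution satisfies $d_s\le r+\lfloor r^2/8\rfloor$. Moreover, for every whitened distribution and every $\sigma>0$, we have $\operatorname{Range}(\Gamma_c)=\mathcal I$ for almost every $c$.*

*Proof.* Expanding the square in the Gaussian convolution shows that $u_\sigma$ has the form (4). The same holds for $u_0=\log p+|\cdot|^2/2$ when $p$ is noisy. By Theorem 1 and (3), it suffices to check that $\mathcal V=\mathcal I$ in these cases.

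A unit vector $v$ lies in $\mathcal V^\perp$ exactly when $\partial_vu_\sigma$ is constant. This says that $p_\sigma$ is the product of a density on $v^\perp$ and a Gaussian density of variance $1+\sigma^2$ along $v$. That Gaussian is centred, since $\mathbb Ey=0$. Taking Fourier transforms, the factorization is equivalent to invariance of (1) along $v$. ∎

In particular, $r=d_s$ whenever $d_s\le3$.

The corollary also applies to denoising. If $y$ contains noise of variance $\tau$, Tweedie's formula gives the optimal denoiser as $(1-\tau)y+\tau\nu(y)$. Suppose that on some open set $\nu$ factors through $\mathbb R^k$ by differentiable maps. Then $r\le k$ by analyticity, so $k\ge\sqrt{8d_s+16}-4$.

**Theorem 3.** *Let $x_1,\dots,x_n$ be independent copies of $x$, where $\mathbb E|x|^4<\infty$ and $\Sigma$ is nonsingular. For every $\sigma>0$ and almost every $c$, the output of the algorithm has dimension $d_s$ with probability tending to one, and*
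$$\|P_{\widehat{\mathcal L}}-P_{\mathcal L}\|_{\mathrm{Fro}}=\mathcal O_p(n^{-1/2}),$$
*where $P$ denotes orthogonal projection.*

The limit here is the true index space, and no condition is placed on the kurtosis, the marginals or the smoothness of the signal. The implied constant depends on the distribution, on $\sigma$ and on $c$. We make no claim of uniformity or efficiency.

The proof of Theorem 1 starts from two classical tools: the affine fibres of a degenerate gradient map, and the splitting tensor that describes the Hessian along them (Hartman and Nirenberg, 1959; Dajczer and Gromoll, 1990). We show that for functions (4) this tensor is nilpotent, with Jordan blocks of sizes one and three only. We then show that a space of such operators has zero prolongation, in the sense used for higher fundamental forms by Griffiths and Harris (1979). This gives the first claim.

The second claim is a dimension count. It combines the Schur-complement argument of Flanders (1962) with the trace argument of Mathes, Omladič and Radjavi (1991). Nilpotency alone would give $\lfloor r^2/4\rfloor$ in this count (de Seguins Pazzis, 2019), and positivity halves it. Appendices A and B contain the proofs of Theorems 1 and 3.

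## 5 Illustration on Extremal Examples

**Theorem 4.**

1. *For every $k\ge2$ there is a whitened, positive, real-analytic density with $d_s=k$ and $r\le3$. At any point, the derivatives of $\nu$ of order at most $j$ span at most $j+2$ dimensions.*
2. *For every $r\ge1$ there is a finite Gaussian mixture $p$ such that $u=\log(p/\phi)$ attains equality in Theorem 1(2).*
3. *For every $m\ge3$ there is a whitened noisy density with $d_s=m^2+2m-2$ and $r\le4m-1<4\sqrt{d_s}$.*

*Proof of 1.* Let $w\sim N(0,1)$ and $\alpha(w)=\frac12\tanh w$. Let $e(w)\in\mathbb R^{k-1}$ be the unit vector in the direction $(1,w^2,\dots,w^{2k-4})$. Given $w$, draw $z\sim N(0,I+\alpha ee^\top)$. Since $\alpha$ is odd and $e$ is even, $(z,w)$ is whitened. We have
$$\log(p/\phi)=\frac{\alpha}{2(1+\alpha)}(e\cdot z)^2-\frac12\log(1+\alpha).$$
Thus $\nu=(\beta_1e(w),\beta_2)$ for scalar functions $\beta_1,\beta_2$, which gives both upper bounds. The differences $\nu(z,w)-\nu(-z,w)$ span $\mathbb R^{k-1}\times\{0\}$, and $\nu(0,0)=(0,-1/4)$. Hence $d_s=k$. ∎

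*Proof of 2.* Write $r=a+2b$ with integers $a\ge1$, $b\ge0$ and $|r-4b|\le2$. Then
$$ab=\frac{r^2-(r-4b)^2}{8}=\lfloor r^2/8\rfloor .$$
For $z\in\mathbb R^a$, $U\in\mathbb R^{a\times b}$ and $w,w'\in\mathbb R^b$, set
$$p(z,U,w,w')\propto\phi(z,U,w,w')\,e^{\varepsilon w\cdot w'}\prod_{i=1}^a\cosh\big(\varepsilon(z+Uw)_i\big).$$
For small $\varepsilon>0$ this is a mixture of $2^a$ nondegenerate Gaussians, so it is noisy. With $q=\tanh(\varepsilon(z+Uw))$, taken coordinatewise, and $w''=w'+U^\top q$,
$$\nu=\varepsilon\,(q,\ qw^\top,\ w'',\ w).$$
The map to $(q,w'',w)$ is a submersion onto $(-1,1)^a\times\mathbb R^{2b}$, so $\nabla\nu$ has rank $r$. The functions $1,q_i,q_iw_j,w''_j,w_j$ are linearly independent, so $\dim\mathcal V=r+ab$. ∎

The second example is modelled on the Gordan–Noether polynomials. It is not whitened, because its convexity in $U$ makes the variance of $U$ exceed one. The third example removes this excess by using a *signed* mixture that nevertheless remains noisy. It is constructed in Appendix C.

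Both $r$ and $d_s$ add over independent blocks, and neither changes when Gaussian coordinates are appended. Given $k$, take the largest block from Theorem 4(3) that fits, then do so once more for the remainder. Fill the last $O(k^{1/4})$ dimensions with independent noisy non-Gaussian coordinates. Together with Corollary 2, this shows that the least $r$ among whitened noisy distributions with $d_s=k$ satisfies
$$\sqrt{8k+16}-4\ \le\ r_{\min}(k)\ \le\ 4\sqrt k+O(k^{1/4}).$$

## 6 Conclusion

The gradients used by LSNGCA need not fill the non-Gaussian subspace. Under Gaussian noise, their intrinsic dimension can be of order $\sqrt{d_s}$ and no smaller, and two derivatives at almost any point determine their span. This gives a single-kernel estimator that converges to the true index space at the parametric rate.

The inequality of Theorem 1 is exact when the reference Gaussian is arbitrary. For whitened data we have located the leading constant only between $\sqrt8$ and $4$. We have not evaluated the estimator numerically.

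## A Proof of Theorem 1

Let $\Omega=\{x\in\mathbb R^d:\operatorname{rank}H(x)=r\}$. For $x\in\Omega$, write $N=N(x)=\ker H(x)$ and $T=N^\perp$.

The function $M$ is entire on $\mathbb C^d$, so $\nu$ and $H$ are holomorphic wherever $M\ne0$. After multiplication by a power of $M$, each minor of $H$ of order $r+1$ is entire and vanishes on $\mathbb R^d$. Hence $\operatorname{rank}H\le r$ at all these complex points as well.

### A.1 Part One: The Hessian Along Its Kernel

#### Step 1.1

**Lemma 5.** *If $x\in\Omega$ and $v\in N(x)$, then $M(x+tv)\ne0$ and $\nu(x+tv)=\nu(x)$ for all $t\in\mathbb C$.*

*Proof.* By the constant rank theorem, $\nu$ maps a neighbourhood of $x$ onto an $r$-dimensional manifold, with connected fibres of dimension $d-r$. At each point $x'$ of the fibre through $x$, the range of $H(x')$ is the tangent space of that manifold at $\nu(x)$. Since $H$ is symmetric, the tangent space $\ker H(x')$ of the fibre is constant. The fibre is therefore open in $x+N$.

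Thus, for small real $t$, $\nu(x+tv)$ is constant and $M(x+tv)$ is the exponential of a polynomial of degree at most two. The latter identity extends to $\mathbb C$, so $M(x+tv)$ never vanishes. Then $\nu(x+tv)$ is entire in $t$, and hence constant. ∎

#### Step 1.2

Fix $x\in\Omega$ and write $H=H(x)$. Equip $T$ with the nondegenerate, possibly indefinite, form $\langle\xi,\eta\rangle=\xi^\top H\eta$.

**Lemma 6.** *There is a linear map $v\mapsto C_v$ from $N$ to the operators on $T$ such that each $C_v$ is nilpotent and self-adjoint for $\langle\cdot,\cdot\rangle$. For all $t\in\mathbb C$, the matrix $H(x+tv)$ vanishes on $N$, and*
$$H(x+tv)=H\,(I+tC_v)^{-1}\quad\text{on }T.\tag{5}$$

*Proof.* Extend $v$ to a smooth field $V(x')\in N(x')$ near $x$. Differentiating $\nu(x'+tV(x'))=\nu(x')$ at $x$ gives
$$H(x+tv)\,(I+t\,DV(x))=H .$$
So the range of $H(x+tv)$ contains the complexification of $T$, and equals it by the rank bound. By symmetry, the kernel is the complexification of $N$.

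Put $C_v=P_T\,DV(x)|_T$. Then $H(x+tv)(I+tC_v)=H$ on $T$. Hence $I+tC_v$ is invertible for every complex $t$, so $C_v$ is nilpotent and (5) holds. Finally, $HC_v=-\partial_vH(x)$ on $T$, which shows linearity in $v$ and self-adjointness. ∎

#### Step 1.3

Let $\mathcal C=\{C_v:v\in N\}$. We now use the positivity of $\mu$.

**Lemma 7.** *Every $C\in\mathcal C$ has the following properties.*

- (a) $C^3=0$.
- (b) $\langle C\xi,C\xi\rangle\ge0$ *for all* $\xi\in T$.
- (c) *If* $\langle C\xi,C\xi\rangle=0$, *then* $\langle C\xi,\xi\rangle=0$.
- (d) *If* $C^2=0$, *then* $C=0$.

*Proof.* Let $C=C_v$ and $K=\log M$. For real $t$, let $\mathbb E_t$ denote expectation under the probability measure proportional to $e^{(x+tv)\cdot s}d\mu(s)$. Its covariance is $H(x+tv)+A$.

By Lemma 5, $K(x+tv)$ is a polynomial in $t$ of degree at most two, with second derivative $\alpha=v^\top Av$. For a unit vector $e$ and $R>0$, convexity of $K$ gives
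$$\log\mathbb E_te^{\pm Re\cdot s}\le\tfrac12K(x+2tv)+\tfrac12K(x\pm2Re)-K(x+tv)\le\tfrac12\alpha t^2+c_R,$$
where $c_R$ does not depend on $t$. Since $z\mapsto\cosh\sqrt z$ is convex on $[0,\infty)$, Jensen's inequality yields
$$\cosh\Big(R\sqrt{\mathbb E_t(e\cdot s)^2}\Big)\le e^{\alpha t^2/2+c_R}.$$
Thus $\limsup_{|t|\to\infty}t^{-2}\sqrt{\mathbb E_t(e\cdot s)^2}\le\alpha/(2R)$. As $R$ is arbitrary, $H(x+tv)=o(t^4)$.

By (5), $H(x+tv)=\sum_j(-t)^jHC^j$ on $T$, so this polynomial has degree at most three. For $\xi\in T$,
$$\xi^\top H(x+tv)\xi=\langle\xi,\xi\rangle-t\langle C\xi,\xi\rangle+t^2\langle C\xi,C\xi\rangle-t^3\langle C^3\xi,\xi\rangle .$$
This is at least $-\xi^\top A\xi$ for all real $t$, which proves (a), (b) and (c). Property (d) follows from (c) by polarization. ∎

### A.2 Part Two: Two Derivatives Determine the Span

#### Step 2.1

**Lemma 8.** *Let $q\mapsto D_q$ be a linear map from $T$ to $\mathcal C$ with $D_qa=D_aq$ for all $q,a\in T$. Then $D_q=0$ for all $q$.*

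*Proof.* Write $qa=D_qa$, $q^2=qq$ and $q^3=qq^2$. Differentiating $D_q^3=0$ in the direction $a$ gives
$$D_q^2D_a+D_qD_aD_q+D_aD_q^2=0.\tag{6}$$
Apply (6) to the vector $q$. The three terms become $D_q^3a=0$, $D_qD_{q^2}a$ and $D_{q^3}a$. Hence
$$D_{q^3}=-D_qD_{q^2}.$$
Taking adjoints shows that $D_q$ and $D_{q^2}$ commute. Now (6) with $a=q^2$ gives $D_q^2D_{q^2}=0$, and so $D_{q^3}^2=0$. By Lemma 7(d), $D_{q^3}=0$. Therefore $D_qD_{q^2}=0$ for every $q$.

Differentiating this last identity gives $D_aD_{q^2}+2D_qD_{qa}=0$. With $a=q^2$ we obtain $D_{q^2}^2=0$, so $D_{q^2}=0$ by (d). Polarization gives $D_{qa}=0$ for all $q,a$. Finally, $D_q^2a=D_{qa}q=0$, and (d) gives $D_q=0$. ∎

#### Step 2.2

Let $u_j$ denote the $j$-th derivative of $u$, viewed as a symmetric multilinear form. Define
$$N_2(x)=\{v:u_2(v,\cdot)=0\text{ and }u_3(v,\cdot,\cdot)=0\text{ at }x\}.$$
This is the orthogonal complement of the span of the first and second derivatives of $\nu$ at $x$. On $\Omega$, Lemma 6 gives $N_2=\{v\in N:C_v=0\}$.

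Let $\Omega_2$ be the set of points of $\Omega$ at which $\dim N_2$ takes its minimum over $\mathbb R^d$. It is defined by two maximal-rank conditions on analytic matrices, so its complement is the zero set of a nonzero analytic function. We claim that
$$N_2(x)=\mathcal V^\perp\qquad(x\in\Omega_2).\tag{7}$$

Let $V$ be a smooth field with values in $N_2$ on an open subset of $\Omega_2$. Differentiating $u_2(V,\cdot)=0$ in a direction $a$, and using $u_3(V,\cdot,\cdot)=0$, shows that $\partial_aV\in N$. Differentiating $u_3(V,\cdot,\cdot)=0$ gives
$$u_4(V,a,b,c)=-u_3(\partial_aV,b,c).\tag{8}$$

By Lemma 6, the right side of (8) vanishes if $b$ or $c$ lies in $N$. By symmetry of the left side, it also vanishes if $a\in N$. For $a,b,c\in T$ it equals $\langle D_ab,c\rangle$, where $D_a=C_{\partial_aV}\in\mathcal C$. Symmetry gives $D_ab=D_ba$, so $D_a=0$ by Lemma 8. Thus (8) vanishes for all arguments, and $\partial_aV\in N_2$ for every $a$.

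Let $P$ be the orthogonal projector onto $N_2$. Applying this conclusion to the columns of $P$ gives $(I-P)\partial_aP=0$. By transposition, $(\partial_aP)(I-P)=0$. Also $P(\partial_aP)P=0$, because $P^2=P$. Hence $P$ is locally constant on $\Omega_2$.

Each $v\in N_2(x)$ therefore satisfies $H(x')v=0$ for $x'$ near $x$, and for all $x'$ by analyticity. So $N_2(x)\subset\mathcal V^\perp$. The reverse inclusion is immediate, which proves (7).

#### Step 2.3

Let $x\in\Omega_2$, and suppose that $H(x)v=0$ and $\Delta H(x)v=0$. By (5),
$$0=v^\top\Delta H(x)v=\frac{d^2}{dt^2}\operatorname{tr}H(x+tv)\Big|_{t=0}=2\operatorname{tr}(HC_v^2).$$
The matrix $HC_v^2$ is positive semidefinite by Lemma 7(b), so it vanishes. Then $C_v=0$ by (d), and $v\in\mathcal V^\perp$ by (7). Conversely, $\mathcal V^\perp$ lies in the kernels of both $H(x)$ and $\Delta H(x)$. This proves Theorem 1(1).

### A.3 Part Three: The Dimension Bound

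At a point of $\Omega_2$, equation (7) gives $\dim\mathcal V=r+\dim\mathcal C$. It remains to prove that $\dim\mathcal C\le r^2/8$. We may assume $\mathcal C\ne\{0\}$.

#### Step 3.1

We use the canonical form of a nilpotent operator that is self-adjoint for a nondegenerate real symmetric form (Gohberg, Lancaster and Rodman, 2005, Chapter 6). It states that the space is an orthogonal sum of Jordan chains, and that on each chain the Gram matrix is plus or minus the anti-diagonal matrix of ones.

For an element of $\mathcal C$, Lemma 7(a) excludes chains longer than three, and (c) excludes chains of length two. By (b), chains of length three have the plus sign.

Choose $C^\circ\in\mathcal C$ of maximal rank. If it has $k$ chains of length three, its rank is $2k$. There are coordinates
$$\xi=(\xi_0,\xi_1,\xi_2,\xi_3)\in\mathbb R^k\times\mathbb R^k\times\mathbb R^k\times\mathbb R^{r-3k}$$
in which
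$$\langle\xi,\xi\rangle=2\xi_0\cdot\xi_2+|\xi_1|^2+\langle\xi_3,\xi_3\rangle,\qquad C^\circ\xi=(0,\xi_0,\xi_1,0).$$
For $C\in\mathcal C$, write $\langle C\xi,\xi\rangle=\sum_{i,j=0}^3\xi_i^\top B_{ij}\xi_j$ with $B_{ji}=B_{ij}^\top$. The only nonzero blocks of $C^\circ$ are $B_{01}=B_{10}=I$.

#### Step 3.2

The form of $C^\circ+\varepsilon C$ has rank at most $2k$. For small $\varepsilon$, its principal submatrix on the indices $\{0,1\}$ is invertible, so the Schur complement vanishes. The terms of order $\varepsilon$ and $\varepsilon^2$ give
$$B_{22}=0,\quad B_{23}=0,\quad B_{33}=0,\qquad B_{03}^\top B_{13}+B_{13}^\top B_{03}=0.$$

Let $\mathcal C_1\subset\mathcal C$ be defined by $B_{03}=B_{13}$. Its codimension is at most $k(r-3k)$, and the last identity forces $B_{03}=B_{13}=0$ on it. An element of $\mathcal C_1$ therefore acts only on the first three coordinates, where its matrix is
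$$C=\begin{pmatrix}B_{20}&B_{21}&0\\ B_{10}&B_{11}&B_{12}\\ B_{00}&B_{01}&B_{02}\end{pmatrix}.\tag{9}$$

#### Step 3.3

Let $\mathcal C_2\subset\mathcal C_1$ be defined by $B_{12}=0$. It contains $C^\circ$. For $C\in\mathcal C_2$, the matrix (9) is block triangular. Hence $B_{11}$ is nilpotent, and being real symmetric it is zero.

For $\xi=(0,\xi_1,0,0)$ we then have $C\xi=(0,0,B_{01}\xi_1,0)$, so $\langle C\xi,C\xi\rangle=0$. The form $\langle C^2\cdot,\cdot\rangle$ is positive semidefinite, and therefore $C^2\xi=0$. This says that $B_{02}B_{01}=0$. The same identity for $C+C^\circ$ reads $B_{02}(B_{01}+I)=0$. Thus $B_{02}=0$.

If also $B_{01}=0$, then $C^2=0$ and so $C=0$. Hence $C\mapsto B_{01}$ is injective on $\mathcal C_2$.

Polarizing $\operatorname{tr}C^2=0$ gives $\operatorname{tr}(CC')=0$ on $\mathcal C$. For $C\in\mathcal C_2$ and $C'\in\mathcal C_1$, formula (9) turns this into
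$$2\operatorname{tr}(B_{01}B'_{12})=0.$$
The blocks $B_{01}$ form a space of dimension $\dim\mathcal C_2$, and the blocks $B'_{12}$ form a space of dimension $\dim\mathcal C_1-\dim\mathcal C_2$. These spaces are orthogonal under a nondegenerate pairing of $k\times k$ matrices, so $\dim\mathcal C_1\le k^2$. Consequently,
$$\dim\mathcal C\le k(r-3k)+k^2=k(r-2k)\le r^2/8 .\qquad\blacksquare$$

## B Proof of Theorem 3

Fix $c$ with $\operatorname{Range}(\Gamma_c)=\mathcal I$, as in Corollary 2. Let $y_i$ and $\widehat y_i$ be the samples whitened with the true and the empirical moments. Since fourth moments are finite, the empirical mean and covariance have errors $\mathcal O_p(n^{-1/2})$. Hence
$$\frac1n\sum_i|\widehat y_i-y_i|=\mathcal O_p(n^{-1/2}).$$

Let $g$ be a monomial of degree at most four multiplied by the kernel. It is bounded and Lipschitz, so $n^{-1}\sum_ig(\widehat y_i)-\mathbb Eg(y)=\mathcal O_p(n^{-1/2})$. The matrix $\Gamma_c$ is a smooth function of these finitely many expectations, because the expectation of the kernel is positive. Thus $\widehat\Gamma_c-\Gamma_c=\mathcal O_p(n^{-1/2})$.

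The matrix $\Gamma_c$ has exactly $d_s$ positive eigenvalues, and the others are zero. By Weyl's inequality, Step 4 selects the $d_s$ leading eigenvectors with probability tending to one. Near $(\Gamma_c,\Sigma)$, the projector onto the resulting space $\widehat\Sigma^{-1/2}\widehat{\mathcal I}$ is a smooth function of $(\widehat\Gamma_c,\widehat\Sigma)$. The rate follows. ∎

## C Proof of Theorem 4(3)

Let $\mathcal S$ be the space of traceless symmetric $m\times m$ matrices, with the Frobenius inner product. Its dimension is $D=m(m+1)/2-1$. Let $\Pi$ be the orthogonal projection onto $\mathcal S$, and put
$$q(w,\theta)=\|\Pi(w\theta^\top)\|^2=\tfrac12|w|^2|\theta|^2+\big(\tfrac12-\tfrac1m\big)(w\cdot\theta)^2 .$$
This lies between $\frac12|w|^2|\theta|^2$ and $|w|^2|\theta|^2$.

### C.1 Part One: A Signed Mixing Function

**Lemma 9.** *There are a bounded, compactly supported function $h(\theta,g)$ on $\mathbb R^m\times\mathbb R^m$ and a vector $w_0\in\mathbb R^m$ with the following properties.*

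1. *For every symmetric $U$, the image of $h\,d\theta\,dg$ under $(\theta,g)\mapsto g+U\theta$ is a nonzero positive measure.*
2. *We have $\int q(w_0,\theta)e^{w_0\cdot g}h\,d\theta\,dg<0$.*

*Proof.* Take $0<\delta<1/4$, $\xi=(e_1,0)$ and $w_0=e_1/\delta$. With balls in $\mathbb R^{2m}$, define
$$W=B(0,4/\delta)\cap\{g_1\le-1\},\qquad h=\mathbf 1_{B(0,2\delta)}+\mathbf 1_W-\mathbf 1_{B(\xi,\delta)} .$$

The map in 1 has kernel $\Lambda=\{(\theta,-U\theta):\theta\in\mathbb R^m\}$, and translation by an element of $\Lambda$ does not change an image measure. Since $\int h>0$, it suffices to translate $B(\xi,\delta)$ along $\Lambda$ into $B(0,2\delta)$ or into $W$.

Write $\xi=a+a'$ with $a\in\Lambda$ and $a'\perp\Lambda$. If $|a'|\le\delta$, translation by $-a$ takes the ball into $B(0,2\delta)$.

Otherwise, let $J(\theta,g)=(-g,\theta)$. Symmetry of $U$ gives $J\Lambda^\perp=\Lambda$. The $g_1$-coordinate of $Ja'$ is $a'\cdot\xi=|a'|^2$. Thus $-2Ja'/|a'|^2$ lies in $\Lambda$, has $g_1$-coordinate $-2$, and has length at most $2/\delta$. It translates the ball into $W$. This proves 1.

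After division by $|w_0|^2\operatorname{vol}B(0,\delta)$, the integral in 2 is at most
$$4^{m+1}e^2\delta^2+16\delta^{-2}(4/\delta^2)^{2m}e^{-1/\delta}-\frac{(1-\delta)^2}{2e}.$$
This is negative for small $\delta$. ∎

### C.2 Part Two: Construction of the Density

#### Step 2.1

Let $\phi_\varepsilon$ be the $N(0,\varepsilon I)$ density on $\mathbb R^m$. For $\tilde h=h$ and for $\tilde h=|h|$, consider the function on $\mathcal S\times\mathbb R^m$ given by
$$\phi(U)\,\phi_\varepsilon(w-w_0)\int e^{w\cdot(g+\varepsilon U\theta)}\,\tilde h(\theta,g)\,d\theta\,dg.\tag{10}$$
For each $U$, Lemma 9(1) shows that this is a positive mixture of translates of $\phi_\varepsilon$ in $w$.

For $B\in\mathcal S$ we have
$$\int e^{\operatorname{tr}(UB)}\phi(U)\,dU=e^{\|B\|^2/2},\qquad\int(\|U\|^2-D)\,e^{\operatorname{tr}(UB)}\phi(U)\,dU=\|B\|^2e^{\|B\|^2/2}.$$
Take $B=\varepsilon\Pi(w\theta^\top)$. Since $\theta$ and $g$ are bounded, (10) has finite moments of all orders for small $\varepsilon$, and we normalize it to a probability density. Under this density, $\mathbb E\|U\|^2-D$ has the sign of
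$$\iint\phi_\varepsilon(w-w_0)\,q(w,\theta)\,e^{w\cdot g+\varepsilon^2q(w,\theta)/2}\,\tilde h\,d\theta\,dg\,dw .$$
By dominated convergence, this tends to $\int q(w_0,\theta)e^{w_0\cdot g}\tilde h\,d\theta\,dg$ as $\varepsilon\to0$. Fix $\varepsilon$ so small that the sign is negative for $h$ and positive for $|h|$.

A mixture of the two laws, with positive weights, then has $\mathbb E\|U\|^2=D$. Under this mixture, $w$ contains an independent additive $N(0,\varepsilon I)$ component.

#### Step 2.2

Replace $U$ by $(U+G)/\sqrt2$, where $G$ is an independent standard Gaussian on $\mathcal S$. The law is now noisy, and still $\mathbb E\|U\|^2=D$. This operation changes $\phi(U)e^{\operatorname{tr}(UB)}$ into $\phi(U)e^{\operatorname{tr}(UB)/\sqrt2+\|B\|^2/4}$. Since $w\cdot U\theta=\theta\cdot Uw$, the density has the form
$$\phi(U)\,F(Uw,w)\tag{11}$$
with $F$ smooth on $\mathbb R^m\times\mathbb R^m$.

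Average the law over the maps $(U,w)\mapsto(\pm OUO^\top,Ow)$ with $O$ orthogonal, and rescale $w$ so that $\mathbb E|w|^2=m$. Both operations preserve noisiness and the form (11). The spaces $\mathcal S$ and $\mathbb R^m$ are inequivalent nontrivial irreducible representations of this group. Hence the mean is zero, and the covariance is block diagonal with scalar blocks. By the two normalizations, it is the identity.

For $w=0$, the value $F(Uw,w)$ does not depend on $U$. For fixed $w\ne0$, the component built from $|h|$ gives constants $c_1,c_2>0$ such that
$$F(Uw,w)\ge c_1\int_{|\theta|\le\delta}e^{c_2\theta\cdot Uw}\,d\theta .$$
So in this case $F(Uw,w)$ is unbounded in $U$.

#### Step 2.3

On $\mathcal S\times\mathcal S\times\mathbb R^m$, of dimension $2D+m=m^2+2m-2$, define
$$p(U_1,U_2,w)=\tfrac12\,\phi(U_1)\phi(U_2)\big[F(U_1w,w)+F(U_2w,w)\big].$$
As a mixture of two whitened noisy laws, it is whitened and noisy. By the chain rule,
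$$\nu=\big(\Pi(a_1w^\top),\ \Pi(a_2w^\top),\ b\big)$$
for smooth $\mathbb R^m$-valued functions $a_1,a_2,b$. As a function of $(a_1,a_2,w,b)\in\mathbb R^{4m}$, the right side is invariant under $(a_1,a_2,w)\mapsto(\lambda a_1,\lambda a_2,w/\lambda)$. Its rank is therefore at most $4m-1$, and so $r\le4m-1$.

Finally, $\mathcal I$ is invariant under the orthogonal symmetries of $p$. These include the simultaneous action of $O(m)$, separate sign changes of $U_1$ and $U_2$, and their exchange. The only invariant subspaces are $\{0\}$, $\mathcal S\times\mathcal S$, $\mathbb R^m$ and the whole space. The ratio $p/\phi$ is constant along $\mathcal I^\perp$, whereas by Step 2.2 it depends both on $(U_1,U_2)$ and on $w$. Hence $\mathcal I$ is the whole space, and $d_s=m^2+2m-2$. ∎
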